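\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Eq}[1]{Eq.~(\ref{#1})}

\title{A Direct Proof of Optimal Powered Descent Guidance\\ with Plane and Line Approach Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the minimum-effort soft-landing guidance law of Frenkel and Shaferman. As in their formulation, the lander is a point mass with unbounded thrust in constant gravity, and two orthogonal half-spaces represent a face and an edge of an approach pyramid. Each axis is assigned its own landing time and a single cubic. One integration by parts then proves global optimality and uniqueness for every fixed final time and feasible initial state. One derivative gives the final-time quartics and shows that constraints can only shorten the optimal flight. No co-states, junction conditions, or assumed arc sequence are needed. The same identity shows when the law carries over to an actual pyramid that contains its trajectory. It remains optimal if only one face is imposed, or if the dihedral angle at the edge is at most $90^\circ$. It is not optimal if the lander slides along a face and joins an obtuse edge away from the apex, and every edge of a right square pyramid is obtuse.
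\end{abstract}

\section*{Nomenclature}
\begin{tabular}{@{}l@{\quad=\quad}l@{}}
$A$, $C$ & Sets of active and imposed constraints, respectively\\
$E_i$ & Effort along axis $i$\\
$f_A$ & Final-time polynomial for the active set $A$\\
$\bg$, $\bu$ & Gravitational and thrust accelerations, respectively\\
$\J$, $J_C$ & Cost, and its minimum for a given final time\\
$K$, $\delta$ & Pyramid, and its interior dihedral angle at an edge\\
$\br$, $\bV$ & Position and velocity, with initial components $r_{i0}$, $V_{i0}$\\
$t_f$, $t_{go}$ & Final time and time-to-go $t_f-t$, respectively\\
$w_i$, $\tau_i$ & Switching function and landing time of axis $i$, respectively
\end{tabular}

\section{Introduction}

A powered-descent guidance law must bring a lander to rest at a given point without striking the ground on the way. Closed-form laws are valued because they are cheap to run on board and easy to verify. The classical example is E-guidance \cite{Cherry}. Ref.~\cite{DSouza} derived it as the minimum-effort law in constant gravity and obtained a quartic for the optimal final time. This law passes below the ground if the flight is too long, the threshold being $-3r_z(0)/V_z(0)$ for a descending lander \cite{Guo,Nataf}.

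Frenkel and Shaferman \cite{FS} included the path constraints in the optimization. They represented an inverted pyramid by a plane constraint for one face and a line constraint for one of its edges. They obtained a closed-loop law, its switching times, and quartics for the final time, and showed that active constraints reduce that time. Their derivation applies the Minimum Principle to an assumed sequence of arcs. It uses three Hamiltonians, twelve co-state constants, and the junction conditions of Ref.~\cite{Speyer}, and it treats each shorter sequence separately.

Related scalar problems have a long history. Minimum-effort motion against a position bound is the standard example of Ref.~\cite{BDD}. It also appears as nonnegative cubic spline interpolation, for which Refs.~\cite{Opfer,Fischer} derived optimality conditions and explicit solutions; see also Ref.~\cite{Dontchev}. Ref.~\cite{TBM} recently gave explicit switching times under speed and acceleration bounds. These works concern one coordinate on a fixed interval.

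This paper proves the results of Ref.~\cite{FS}, for the problem formulated there, by elementary calculus (Theorems~\ref{th:law} and~\ref{th:time}). The idea is that the constrained law is E-guidance with a separate landing time for each axis. All arc sequences are covered at once, and optimality is global. The law, the quartics, and the ordering of their roots are due to Ref.~\cite{FS}. The scalar profile belongs to the literature above, and the integration by parts is Holladay's classical argument for splines \cite{Holladay}. The comparison of final times is the simplest case of monotone comparative statics \cite{Topkis}. No result from these sources is assumed.

Two further assertions of Ref.~\cite{FS} are false without qualification. The passage from two orthogonal constraints to a complete pyramid loses optimality at an obtuse edge (Proposition~\ref{pr:pyr}). Also, the smallest positive root of the quartic need not be the best final time (Remark~\ref{rem:root}). In both cases a counterexample is given, together with conditions under which the assertion holds.

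Sections~\ref{sec:model} and~\ref{sec:problem} set up the problem, and Sec.~\ref{sec:law} contains the whole proof. Section~\ref{sec:perf} examines a sample run and the complete pyramid, and Sec.~\ref{sec:concl} concludes. The Appendix extends the final-time comparison to arbitrary convex cones.

\section{Models Derivation}\label{sec:model}

With the origin at the landing point, the lander obeys
\begin{equation}
\dot\br=\bV,\qquad \dot\bV=\bu+\bg,\qquad \br(0)=\br_0,\qquad \bV(0)=\bV_0
\end{equation}
where $\bg\neq\mathbf 0$ is constant and $(\br_0,\bV_0)\neq\mathbf 0$. A \emph{landing trajectory} with final time $t_f>0$ is a solution with square-integrable $\bu$ and $\br(t_f)=\bV(t_f)=\mathbf 0$.

Components are taken in the orthonormal frame $(\be_n,\be_t,\be_r)$ of Ref.~\cite{FS}. The vector $\be_n$ is the inward normal of a face of the pyramid, $\be_r$ points from the apex along an edge of that face, and $\be_t$ points from the edge into the face. Handedness plays no role, so one orientation of $\be_r$ suffices.

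\section{Optimization Problem Formulation}\label{sec:problem}

For a set of axes $C$, problem $P(C)$ is to minimize, over landing trajectories,
\begin{equation}
\J=\frac12\int_0^{t_f}\|\bu\|^2\,dt\qquad\text{subject to}\qquad r_i(t)\ge0\quad (i\in C,\ 0\le t\le t_f)
\end{equation}
The problem of Ref.~\cite{FS} is $C=\{n,t\}$. Its plane-only and unconstrained versions are $C=\{n\}$ and $C=\emptyset$. We assume that each $i\in C$ has either $r_{i0}>0$, or $r_{i0}=0$ and $V_{i0}\ge0$. Otherwise no trajectory is feasible.

Because $\bu=\ddot\br-\bg$ and $\int_0^{t_f}\ddot\br\,dt=-\bV_0$, every landing trajectory satisfies
\begin{equation}\label{eq:split}
\J=\bg^T\bV_0+\frac12\|\bg\|^2t_f+\sum_i\frac12\int_0^{t_f}\ddot r_i^{\,2}\,dt
\end{equation}
For a fixed final time, gravity therefore drops out and the three axes are independent.

\section{Guidance Law Derivation}\label{sec:law}

\subsection{Unconstrained Arc Solution}

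Let $w_i(\tau)=3r_{i0}+V_{i0}\tau$. The unique cubic that takes axis $i$ from its initial state to rest at zero at time $\tau>0$ is
\begin{equation}\label{eq:cubic}
q_i(t;\tau)=\Big(1-\frac t\tau\Big)^2\Big[\Big(1-\frac t\tau\Big)r_{i0}+\frac t\tau\,w_i(\tau)\Big]
\end{equation}
Its acceleration is affine in $t$, with end values
\begin{equation}\label{eq:ends}
\ddot q_i(0;\tau)=-\frac{6r_{i0}}{\tau^2}-\frac{4V_{i0}}{\tau},\qquad
\ddot q_i(\tau;\tau)=\frac{6r_{i0}}{\tau^2}+\frac{2V_{i0}}{\tau}
\end{equation}
Its effort $E_i(\tau)=\frac12\int_0^\tau\ddot q_i^{\,2}\,dt$ and the derivative of that effort are thus
\begin{equation}\label{eq:E}
E_i(\tau)=\frac{6\,(r_{i0}+V_{i0}\tau/2)^2}{\tau^3}+\frac{V_{i0}^2}{2\tau},\qquad
E_i'(\tau)=-\frac{2\,w_i(\tau)^2}{\tau^4}
\end{equation}

\subsection{The Combined Guidance Law}

The bracket in \Eq{eq:cubic} runs affinely from $r_{i0}$ to $w_i(\tau)$. For $i\in C$, the cubic is therefore nonnegative on $[0,\tau]$ exactly when $w_i(\tau)\ge0$. Call a constraint \emph{active} if the cubic with $\tau=t_f$ violates it, and let an active axis land early, at the zero of $w_i$:
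\begin{equation}\label{eq:tau}
A=A_C(t_f)=\{i\in C:\ w_i(t_f)<0\},\qquad
\tau_i=\begin{cases}-3r_{i0}/V_{i0},& i\in A\\ t_f,& i\notin A\end{cases}
\end{equation}
An active axis has $r_{i0}>0>V_{i0}$ and $0<\tau_i<t_f$. Define
\begin{equation}\label{eq:star}
r_i^*(t)=\begin{cases}q_i(t;\tau_i),&0\le t\le\tau_i\\ 0,&\tau_i<t\le t_f\end{cases}
\end{equation}
This is a landing trajectory, and it is feasible because $w_i(\tau_i)\ge0$ for all $i\in C$. On an active axis the cubic is simply
\begin{equation}\label{eq:cube}
q_i(t;\tau_i)=r_{i0}\,(1-t/\tau_i)^3
\end{equation}

\begin{theorem}\label{th:law}
Under the assumptions of Secs.~\ref{sec:model} and~\ref{sec:problem}, for every fixed $t_f>0$ the trajectory $\br^*$ is the unique minimizer of $P(C)$. Its control is continuous and piecewise linear in time, and for $t<t_f$ it has the closed-loop form
\begin{equation}\label{eq:law}
u_i^*=-g_i+\begin{cases}
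\dfrac{2V_i^2}{3r_i},& i\in A,\ t<\tau_i\\[2mm]
0,& i\in A,\ t\ge\tau_i\\[1mm]
-\dfrac{6r_i}{t_{go}^2}-\dfrac{4V_i}{t_{go}},& i\notin A
\end{cases}
\end{equation}
An active constraint is reached after the time-to-go $\tau_i-t=-3r_i/V_i$ and is never left.
\end{theorem}

The choices $A=\{n,t\}$, $\{n\}$, and $\emptyset$ give the three controllers of Ref.~\cite{FS}, whose switching times are $t_1=\tau_n$ and $t_2=\tau_t$.

\subsection{Optimality of the Guidance Law}

\begin{proof}[Proof of Theorem~\ref{th:law}]
Let $\br$ be any landing trajectory with final time $t_f$, and put $\bh=\br-\br^*$. Then $\bh$ and $\dot\bh$ vanish at $0$ and at $t_f$. Since $q_i$ is a cubic, integration by parts gives
\begin{equation*}
\int_0^{t_f}\ddot r_i^*\,\ddot h_i\,dt=\Big[\ddot q_i\,\dot h_i-\dddot q_i\,h_i\Big]_{t=\tau_i}
\end{equation*}
If $i\notin A$, this is zero because $\tau_i=t_f$. If $i\in A$, \Eq{eq:cube} gives $\ddot q_i(\tau_i)=0$ and $\dddot q_i=-6r_{i0}/\tau_i^3$, while $h_i(\tau_i)=r_i(\tau_i)$. Expanding the squares in \Eq{eq:split} now yields
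\begin{equation}\label{eq:key}
\boxed{\ \J[\br]-\J[\br^*]=\frac12\int_0^{t_f}\|\ddot\bh\|^2\,dt+\sum_{i\in A}\frac{6r_{i0}}{\tau_i^3}\,r_i(\tau_i)\ }
\end{equation}
For feasible $\br$ every term on the right is nonnegative, and the integral vanishes only if $\bh\equiv\mathbf 0$. This proves optimality and uniqueness.

On an active axis, \Eq{eq:cube} gives $\ddot r_i^*=2V_i^2/(3r_i)$ and $\tau_i-t=-3r_i/V_i$ for $t<\tau_i$. The acceleration falls linearly to zero at $\tau_i$, so it is continuous. On any other axis, the remaining motion is the cubic from the current state with duration $t_{go}$, so the first formula in \Eq{eq:ends} gives the last line of \Eq{eq:law}.
\end{proof}

\subsection{Optimal and Admissible Final Times}\label{sec:time}

\subsubsection*{Optimal Final Time}

Let $J_C(T)$ be the minimum cost of $P(C)$ with $t_f=T$. For a set of axes $A$, let
\begin{equation}\label{eq:f}
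f_A(T)=\|\bg\|^2T^4-4\sum_{i\notin A}w_i(T)^2
=\|\bg\|^2T^4-\sum_{i\notin A}\big(4V_{i0}^2T^2+24r_{i0}V_{i0}T+36r_{i0}^2\big)
\end{equation}
These are the quartics of Ref.~\cite{FS}. Put $\hat t_A=\inf\{T>0: f_A(T)\ge0\}$. This is the smallest positive root of $f_A$, or zero if the sum vanishes identically.

\begin{theorem}\label{th:time}
Let the final time be free, under the same assumptions.
\begin{enumerate}
\item[(a)] Problem $P(C)$ has a smallest optimal final time $t_C^*>0$. Every optimal final time $T$ is a root of $f_A$ with $A=A_C(T)$.
\item[(b)] If $C\subset D$ and the initial state is feasible for $P(D)$, then $t_D^*\le t_C^*$. The inequality is strict exactly when a constraint in $D\setminus C$ is active at $t_C^*$.
\item[(c)] The smallest roots satisfy $0\le\hat t_{\{n,t\}}\le\hat t_{\{n\}}\le\hat t_\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:law} and \Eq{eq:split},
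\begin{equation}\label{eq:value}
J_C(T)=\bg^T\bV_0+\frac12\|\bg\|^2T+\sum_iE_i(\tau_i)
\end{equation}
As $T$ grows, $\tau_i$ equals $T$ until the constraint activates and is constant afterwards. At activation $w_i=0$, so $E_i'=0$ by \Eq{eq:E}. Hence $J_C$ is continuously differentiable, with
\begin{equation}\label{eq:deriv}
J_C'(T)=\frac{f_{A_C(T)}(T)}{2T^4}
\end{equation}

(a) By \Eq{eq:E}, $J_C\ge J_\emptyset\to\infty$ as $T\to0$ and as $T\to\infty$. The minimizers thus form a nonempty compact subset of $(0,\infty)$, and $J_C'$ vanishes at each of them.

(b) Enlarging $A$ removes subtracted squares from $f_A$, so $J_D'\ge J_C'$. For $T\ge t_C^*$ it follows that $J_D(T)-J_D(t_C^*)\ge J_C(T)-J_C(t_C^*)\ge0$, and hence $t_D^*\le t_C^*$. If an added constraint is active at $t_C^*$, then $J_D'(t_C^*)>0$ and the inequality is strict. If none is, then $J_D\ge J_C$ with equality at $t_C^*$, so $t_D^*=t_C^*$.

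(c) This follows from $f_{\{n,t\}}\ge f_{\{n\}}\ge f_\emptyset$.
\end{proof}

\subsubsection*{Admissible Final Times}

Let $C=A=\{n,t\}$. From the time $t_e=\max(\tau_n,\tau_t)$ onward the lander moves on the line of the edge, and it must not pass beyond the apex. By \Eq{eq:cubic}, $r_r^*\ge0$ on $[t_e,t_f]$ exactly when $r_r^*(t_e)\ge0$ and
\begin{equation}\label{eq:adm}
w_r(t_f)=3r_{r0}+V_{r0}t_f\ge0
\end{equation}
Solving \Eq{eq:adm} for each sign of $r_{r0}$ and $V_{r0}$ gives the admissible ranges listed in Ref.~\cite{FS}. If $r_{r0}\ge0$, it also implies $r_r^*(t_e)\ge0$.

\begin{rem}\label{rem:root}
In general the roots must be compared using \Eq{eq:value}. For example, take $C=\emptyset$, $\br_0=(10,0,0)$, $\bV_0=(-13,0,0)$, and $\bg=(0,0,2)$. The positive roots are $2$, $3$, and $10$, and $J_\emptyset(2)=53>46.6=J_\emptyset(10)$.

The smallest root is correct in the main case of Ref.~\cite{FS}. Let $C=\{n,t\}$ and $r_{r0}>0$. In the factorization $f_{\{n,t\}}=(\|\bg\|T^2-2w_r)(\|\bg\|T^2+2w_r)$, the first factor has the single positive root
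\begin{equation}\label{eq:that}
\hat t=\Big(V_{r0}+\sqrt{V_{r0}^2+6\|\bg\|r_{r0}}\Big)\Big/\|\bg\|
\end{equation}
Since $w_r(\hat t)>0$, the admissible times form an interval containing $(0,\hat t\,]$, on which $f_{\{n,t\}}$ has the sign of $T-\hat t$. Suppose both constraints are active at $\hat t$. They are then active for all larger $T$, and $f_{A_C(T)}\le f_{\{n,t\}}<0$ for smaller $T$. By \Eq{eq:deriv}, $\hat t=\hat t_{\{n,t\}}$ is the unique optimum among admissible times.
\end{rem}

\section{Performance Analysis}\label{sec:perf}

\subsection{Sample Run}

The lunar scenario of Ref.~\cite{FS} can be checked by hand. In the present frame its data are
\begin{equation*}
\br_0\approx(1899,\ 50178,\ 147870)~\mathrm{m},\qquad
\bV_0\approx(-119.5,\ -464.2,\ -804.0)~\mathrm{m/s}
\end{equation*}
with $\|\bg\|=1.625~\mathrm{m/s^2}$ and $\bg^T\bV_0=325~\mathrm{m^2/s^3}$. Equations~(\ref{eq:tau}) and~(\ref{eq:that}) give $\tau_n\approx47.7$~s, $\tau_t\approx324.3$~s, and $t_f\approx394.5$~s. Equation~(\ref{eq:value}) gives
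\begin{equation*}
\J\approx325+521+200+443+830=2319~\mathrm{m^2/s^3}
\end{equation*}
The final time and the cost agree with the reported values of $394.5$~s and $2.32\cdot10^3~\mathrm{m^2/s^3}$.

\subsection{Complete Pyramid}

Let $K$ be the pyramid, regarded as a convex polyhedral cone, and let $\delta\in(0,\pi)$ be its interior dihedral angle at the chosen edge. The vector $\bd=\be_t\cos\delta+\be_n\sin\delta$ points from the edge into the adjacent face. The pyramid lies in the wedge
\begin{equation*}
W=\{a\be_t+b\bd+c\be_r:\ a,b\ge0,\ c\in\mathbb R\}
\end{equation*}
and coincides with $W$ near every point of the edge except the apex.

\begin{proposition}\label{pr:pyr}
Suppose the solution $\br^*$ of $P(C)$ stays in $K$.
\begin{enumerate}
\item[(a)] Let $C\subset\{n\}$, or let $C=\{n,t\}$ and $\delta\le\pi/2$. Then $\br^*$ is the unique optimal landing trajectory in $K$ with final time $t_f$. If $t_f$ is optimal for $P(C)$, it is also optimal in $K$.
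\item[(b)] Let $C=A=\{n,t\}$, $\delta>\pi/2$, $\tau_n<\tau_t$, and $r_r^*(\tau_t)>0$. Then $\br^*$ is not optimal in $K$. It is, however, the unique optimum among landing trajectories in $K$ with final time $t_f$ and $r_t(\tau_t)\ge0$. These include all that lie on the chosen face at time $\tau_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
On $W$ we have $r_n\ge0$, and also $r_t\ge0$ if $\delta\le\pi/2$. In case (a), every competitor in $K$ is therefore feasible for $P(C)$. The positive statement in (b) is immediate from \Eq{eq:key}.

For the negative statement, take a smooth $\beta\ge0$ with $\beta(\tau_t)=1$, supported in a short subinterval of $(\tau_n,t_f)$. For $\varepsilon>0$, the landing trajectory $\br^*+\varepsilon\beta\bd$ lies in $W$. It lies in $K$ if $\varepsilon$ and the support are small. By \Eq{eq:key}, its cost exceeds that of $\br^*$ by
\begin{equation*}
\frac{\varepsilon^2}{2}\int_0^{t_f}\ddot\beta^2\,dt+\varepsilon\,\frac{6r_{t0}}{\tau_t^3}\cos\delta
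\end{equation*}
which is negative for small $\varepsilon$.
\end{proof}

Case (b) occurs at every obtuse edge, even with the optimal final time of $P(C)$. Take $\br_0=(\eta,\ \eta,\ 3\|\bg\|/2)$ and $\bV_0=(-3\eta,\ -3\eta/2,\ 0)$. Then $\tau_n=1$ and $\tau_t=2$, and Remark~\ref{rem:root} gives $t_f=3$. For $t\le2$, the trajectory lies in $W$, within $2\eta$ of the edge and at a distance from the apex that is bounded below independently of $\eta$. Afterwards it is on the edge. It therefore stays in $K$ for small $\eta>0$.

In a right square pyramid, adjacent inward normals have orthogonal horizontal parts and equal nonzero vertical parts. Their inner product $-\cos\delta$ is positive, so every edge is obtuse. The pyramid simulated in Ref.~\cite{FS} has $\delta\approx173^\circ$. The optimal trajectory in case (b) is not determined here.

\section{Conclusions}\label{sec:concl}

Under orthogonal plane and line constraints, minimum-effort landing consists of three independent cubics, each with its own landing time. Equation~(\ref{eq:key}) proves that the resulting law is the unique global optimum for a given final time. Equation~(\ref{eq:deriv}) gives the final-time quartics and the ordering of the optimal times. In a complete pyramid that contains the trajectory, the law remains optimal for a single face or a non-obtuse edge, but it can be improved when the lander slides from a face onto an obtuse edge.

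\section*{Appendix: The Optimal Final Time in an Arbitrary Convex Cone}

The comparison with the unconstrained final time holds in every pyramid, including those of Proposition~\ref{pr:pyr}(b). The substitution below is the classical projective change of variable associated with Bol's identity \cite{Bol}. It is not needed for Theorems~\ref{th:law} and~\ref{th:time}.

\begin{proposition}
Let $K$ be a convex cone with apex at the origin, and let $T_0=t_\emptyset^*$. For each landing trajectory in $K$ with final time $T>T_0$, there is one in $K$ with final time $T_0$ and no greater cost.
\end{proposition}

\begin{proof}
Write the given trajectory as $\br=\bq(\cdot\,;T)+\bh$, where $\bq$ has the components in \Eq{eq:cubic}. Put $c=1/T_0-1/T$, $\sigma=1-ct$, and $s=t/\sigma$. Then $t\mapsto s$ maps $[0,T_0]$ onto $[0,T]$, with $dt=\sigma^2ds$. Let $\tilde\bh(t)=\sigma^3\bh(s)$, which vanishes together with its derivative at $0$ and $T_0$. Since $1-s/T=(1-t/T_0)/\sigma$, \Eq{eq:cubic} gives
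\begin{equation*}
\tilde\br(t):=\bq(t;T_0)+\tilde\bh(t)=\sigma^3\,\br(s)+3ct\,(1-t/T_0)^2\,\br_0
\end{equation*}
So $\tilde\br$ is a landing trajectory in $K$ with final time $T_0$. With $z=s+1/c=1/(c\sigma)$ and primes denoting $d/ds$,
\begin{equation*}
\sigma^2\Big\|\frac{d^2\tilde\bh}{dt^2}\Big\|^2
=\Big\|\bh''-\frac{4\bh'}{z}+\frac{6\bh}{z^2}\Big\|^2
=\|\bh''\|^2-\Big(\frac{4\|\bh'\|^2}{z}-\frac{12\,\bh^T\bh'}{z^2}+\frac{12\|\bh\|^2}{z^3}\Big)'
\end{equation*}
Integrating over $s\in[0,T]$ gives $\int_0^{T_0}\|d^2\tilde\bh/dt^2\|^2\,dt=\int_0^T\|\bh''\|^2\,ds$. Equation~(\ref{eq:key}) with $C=\emptyset$ then yields $\J[\tilde\br]-\J[\br]=J_\emptyset(T_0)-J_\emptyset(T)\le0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Cherry} Cherry, G. W., ``A General, Explicit, Optimizing Guidance Law for Rocket-Propelled Spaceflight,'' AIAA Paper 64-638, 1964.
\bibitem{DSouza} D'Souza, C. N., ``An Optimal Guidance Law for Planetary Landing,'' AIAA Paper 97-3709, 1997.
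\bibitem{Guo} Guo, Y., Hawkins, M., and Wie, B., ``Waypoint-Optimized Zero-Effort-Miss/Zero-Effort-Velocity Feedback Guidance for Mars Landing,'' \emph{Journal of Guidance, Control, and Dynamics}, Vol.~36, 2013, pp.~799--809.
\bibitem{Nataf} Nataf, O., and Shaferman, V., ``Optimal Bounded Thrust Powered Descent with Analytical Ground-Collision Avoidance,'' arXiv:2606.17050, 2026.
\bibitem{FS} Frenkel, R., and Shaferman, V., ``Optimal Powered Descent Guidance with Pyramid-Shaped Approach-Angle Constraints,'' arXiv:2606.17280, 2026.
\bibitem{Speyer} Speyer, J. L., and Bryson, A. E., ``Optimal Programming Problems with a Bounded State Space,'' \emph{AIAA Journal}, Vol.~6, 1968, pp.~1488--1491.
\bibitem{BDD} Bryson, A. E., Denham, W. F., and Dreyfus, S. E., ``Optimal Programming Problems with Inequality Constraints I: Necessary Conditions for Extremal Solutions,'' \emph{AIAA Journal}, Vol.~1, 1963, pp.~2544--2550.
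\bibitem{Opfer} Opfer, G., and Oberle, H. J., ``The Derivation of Cubic Splines with Obstacles by Methods of Optimization and Optimal Control,'' \emph{Numerische Mathematik}, Vol.~52, 1988, pp.~17--31.
\bibitem{Fischer} Fischer, B., Opfer, G., and Puri, M. L., ``A Local Algorithm for Constructing Non-negative Cubic Splines,'' \emph{Journal of Approximation Theory}, Vol.~64, 1991, pp.~1--16.
\bibitem{Dontchev} Dontchev, A. L., ``Best Interpolation in a Strip,'' \emph{Journal of Approximation Theory}, Vol.~73, 1993, pp.~334--342.
\bibitem{TBM} Tzortzoglou, F. N., Beaver, L. E., and Malikopoulos, A. A., ``Closed-Form Characterization of Constrained Double-Integrator Optimal Control,'' arXiv:2604.13007, 2026.
\bibitem{Holladay} Holladay, J. C., ``A Smoothest Curve Approximation,'' \emph{Mathematical Tables and Other Aids to Computation}, Vol.~11, 1957, pp.~233--243.
\bibitem{Topkis} Topkis, D. M., ``Minimizing a Submodular Function on a Lattice,'' \emph{Operations Research}, Vol.~26, 1978, pp.~305--321.
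\bibitem{Bol} Bol, G., ``Invarianten linearer Differentialgleichungen,'' \emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, Vol.~16, 1949, pp.~1--28.
\end{thebibliography}

\end{document}
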